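# Instance-Optimal Progressive Hierarchical Entity Resolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical entity resolution (ER) arranges records into entities and types by asking an oracle equality and triplet queries. The process may be stopped at any time, so the aim is to know as much as possible after every number of queries. The existing guarantee for this *progressive* objective needs similarities accurate enough to reveal the hierarchy by themselves. We give one deterministic polynomial-time strategy, `Strata`, whose area above the recall curve is within a constant factor of optimal for every hierarchy and every rate of data errors. Recall counts all pair and triplet relationships, and the comparison is with randomized strategies that know the shape of the hierarchy and which records are noisy. Without similarities, `Strata` comes within a factor 1+ε of the optimal number of missed relationships at every budget t, using O((t+n)/ε) queries. As a consequence, we determine the query complexity of every individual hierarchy up to a constant factor.

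## 1 INTRODUCTION

Consider a retailer that has n product records and a limited budget of questions to an expert. Suppose that its lighting products form a deep binary taxonomy, while its books sit in one flat category of many distinct titles. Organizing the lighting products takes logarithmically many queries per record. Confirming that no two books are related takes quadratically many queries, and each one settles very little. A strategy that finishes one record before starting the next will spend its budget on the books. The best order of work depends on the hierarchy and on how reliable the machine-computed similarities are, and neither is known in advance.

**Progressive hierarchical ER.** Galhotra, Firmani, Saha and Srivastava [8] formalized this task. Their oracle says whether two records refer to the same entity, and which two of three records are closest. They ask for a strategy that maximizes the area under the curve of quality against queries.

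**Limitations of existing strategies.** Their strategy `Hero` is shown to be progressively optimal when the similarity noise has variance O(1/log n). In that regime the candidate hierarchy built from the similarities is already correct with high probability. For records with corrupted data, their analysis allows about log n such records and bounds only the total number of queries. Tree reconstruction algorithms [4, 6, 12] use no similarities, and their guarantees concern the worst-case cost of complete recovery.

**Our contributions.** We show that a single strategy is nearly optimal on every hierarchy, at every budget.

- For every data error rate, from 0 to 1, the area above the recall curve of `Strata` is within a constant factor of optimal. A corresponding bound holds at each budget (Theorem 6.1).
- Without similarities, the number of missed relationships is optimal up to a factor 1+ε (Theorem 6.2).
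- Without similarities, complete recovery of a hierarchy takes
$$\Theta\Big(n+\sum_{\text{entities }e}|e|\log\frac n{|e|}+\sum_{\text{sibling nodes }\{Y,Y'\}}\min(|Y|,|Y'|)\Big)$$
queries, where |·| counts records (Theorem 6.3).

All constants are independent of depth, degrees and entity sizes.

**Outline.** Section 2 defines the problem and Section 3 gives an overview. Sections 4 and 5 describe the strategy, and Section 6 states its analysis. Section 7 discusses related work. The appendices contain the proofs.

## 2 PROBLEM DEFINITION

Let V be a set of n ≥ 3 records. Logarithms are to base 2.

*Definition 2.1 (Hierarchy).* A hierarchy H is a rooted tree whose leaves, the *entities*, partition V, and whose internal nodes, the *types*, have at least two children. We identify a node with the set of records below it. The lca of a set of records is the smallest node containing it. H|S is the hierarchy induced on S ⊆ V. The children of a type v are $v_1,v_2,\dots$, in order of non-increasing size.

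*Definition 2.2 (Oracle).* An *equality query* {x,y} returns whether x and y share an entity. A *triplet query* {x,y,z} returns xy|z if lca(x,y) ≠ lca(x,y,z), and returns *fan* if no pair has this property.

**Progressive recall.** A *relationship* of order k ∈ {2,3} is a set of k records, and its *value* is the oracle's answer on it. It is *inferred* if all hierarchies consistent with the answers so far give it the same value. Let $U_k(t)$ be the number of relationships of order k not inferred after t queries.

Recall is $1-U_k(t)/\binom nk$, so $\sum_tU_k(t)$ is the unnormalized area above the recall curve. Precision is 1, so one minus the F-score is within a factor 2 of one minus the recall. Counting all relationships is the first measure considered in [8], where it is replaced by a weighted score that is cheaper to evaluate.

**Data errors.** Each record is *noisy* independently with probability q, and *clean* otherwise. Let Z be the set of noisy records. The strategy receives a list of V in which the clean records of each node are consecutive among the clean records. Subject to this, an adversary chooses the list. The strategy knows neither q nor Z.

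In the data error model of [8], similarities come from a hierarchy that differs from H only in where the noisy records are attached. The leaf order of any such candidate hierarchy is a valid list. For q = 1 the list carries no information.

*Definition 2.3 (Competitor).* Fix δ ∈ [0,1/2], and view H as having n *slots*, one per record. A competitor is told H and Z. The records of Z are then permuted uniformly among their slots, and the oracle uses the resulting hierarchy. The competitor asks at most t queries and announces values for any relationships it chooses.

It may be randomized and computationally unbounded, but it must be *reliable*: whatever hierarchy on V the oracle uses, each relationship receives a wrong value with probability at most δ. Let $\mathrm{OPT}_k(q,t)$ be the least expected number of relationships of order k that a competitor fails to announce correctly.

For q = 0 the competitor knows the hierarchy and only has to verify it, like the ideal strategy of [8]. For any q, a competitor can simulate any ordinary strategy by putting the noisy records at the end of the list. So no strategy can guarantee fewer than $\mathrm{OPT}_k(q,t)$ misses on all relabelings of H.

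**Problem 1.** *Find one strategy whose curve $U_k$ is close to $\mathrm{OPT}_k(q,\cdot)$ for every H, q and k.*

## 3 OVERVIEW

**Rounds.** `Strata` keeps a set of pivot records, which cut the hierarchy into cells. It works in rounds with a threshold θ that halves each time. In round θ it is willing to spend about one query for every θ relationships that are still open.

**Use of the list.** Records that appear to belong together are verified as groups and then handled as units. Each noisy record can exclude only a constant number of records from the large groups, so the noisy records never have to be identified.

**Prices.** We assign each relationship a price and show that a competitor with t queries can settle relationships of total price only O(t+n). `Strata` settles the cheap relationships first. Comparing the two bounds at a suitable θ gives the theorems.

## 4 INFERENCE

`Strata` maintains a nonempty set P of *pivots* and the following invariant.

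**(K)** The answers so far determine H|(P ∪ {x}) for every record x.

The *skeleton* consists of the nodes lca(a,b) for a,b ∈ P, with a = b allowed. Records sharing an entity with a pivot are *resolved*. The others are partitioned into two kinds of *cells*, of which we keep only the nonempty ones.

- The *type cell* of a skeleton type v is the union of the children of v that contain no pivot. Its *scope* is v.
- The *edge cell* of a skeleton node B is A∖B, where A is the largest node with the same pivots as B. Its *scope* is A.

To see that this is a partition, let up(x) be the smallest node containing x and a pivot. An unresolved x lies in the type cell of up(x) if up(x) is in the skeleton. Otherwise it lies in the edge cell of the lca of the pivots in up(x).

A relationship *belongs* to a cell if it has at least two records in the cell and is contained in its scope. It can belong to at most one cell.

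**Lemma 4.1.** *Under (K), every relationship that belongs to no cell is inferred.*

**Lemma 4.2.** *H|S can be learned with O(|S|²) queries. Making p records of a cell X into pivots and restoring (K) takes O(p|X|) queries and leaves the other cells unchanged.*

## 5 ORACLE STRATEGY

### 5.1 Auxiliary Methods

A *band* is a set A∖B, where A is a node and B ⊊ A is a node or is empty.

**Split.** This method uses repeated halving, as in Munro and Paterson [15]. Given a set X of m records, put $X_0=X$. For i = 0,1,…, while $2^i<m/16$, cut $X_i$ into blocks of size $b_i=\lceil24(3/2)^i\rceil$, the last possibly smaller. Learn the hierarchy of each block and list the block in depth-first order. The records in even positions form $X_{i+1}$. Return the final set.

**Lemma 5.1.** *`Split` asks O(m) queries and returns at most 16 records. They intersect every band that contains at least m/2 records of X.*

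The other two methods act on the type cell X of a node v. To *compare* x,y ∈ X, we query {x,y,a} for a pivot a ∈ v. The answer is xy|a exactly when x and y lie in the same child of v.

**Peel.** Write X in list order and compare neighbors. This cuts X into *runs*, the maximal intervals within one child. Each run starts as a *group*. Repeat the following step until no run is left. Delete one record from every run, compare the runs that become adjacent, and merge those in the same child, together with their groups. Deleted records stay in their groups.

A final group is *major* if it contains more than half of its child, and *minor* otherwise.

**Lemma 5.2.** *`Peel` asks O(|X|) queries. Its minor groups contain at most 8|X ∩ Z| records in total.*

**Heavy.** This method finds the children in X that have at least D records, where D ≤ |X|. It is the weighted Misra–Gries algorithm [14]. Keep at most $j=\lceil|X|/D\rceil$ candidates from distinct children, each with a counter. Compare each group with the candidates, and add its size to the matching counter or start a new candidate. Whenever there are j+1 candidates, subtract the smallest counter from all of them and drop the zeros.

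A child loses at most |X|/(j+1) < D in total, so every child of size at least D keeps a candidate. A second pass determines the candidates' children exactly. The cost is O(|X|/D) queries per group.

### 5.2 The Strata Algorithm

Fix k ∈ {2,3}. Put $g(v)=|v|^{k-2}$, and let $\theta_0$ be the smallest power of two exceeding $n^{k-1}$. In round θ, a cell X with scope v has parameter D = θ/g(v), and it is *active* if |X| ≥ D.

**Algorithm 1** `Strata`ₖ

```
1: choose one pivot and ask its equality with every other record
2: for θ = θ0/2, θ0/4, ..., 1 do
3:    for each active type cell X do
4:       form groups with Peel(X)
5:       compare every two groups G, G' with |G||G'| ≥ D, unless earlier
            comparisons at this type imply the outcome by transitivity
6:       find the children Y ⊆ X with |Y| ≥ D using Heavy
7:       choose a pivot in each such Y and ask its equality with the rest of Y
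8:    for each edge cell X that is now active do
9:       make the records of Split(X) pivots, using Lemma 4.2
```

`Strata` alternates the queries of `Strata`₂ and `Strata`₃ and stops when either finishes. This at most doubles the cost, so we analyze one fixed k. The running time is polynomial.

**Lemma 5.3.** *After round θ, and initially with θ = θ₀, invariant (K) holds and:*

1. *every edge cell X with scope v has g(v)|X| < θ;*
2. *every child Y in the type cell of v has g(v)|Y| < θ;*
3. *every type cell X of a node v not processed in lines 4–7 of this round has g(v)|X| < 2θ.*

*In particular, after round θ = 1 there are no cells and H is determined.*

## 6 THEORETICAL ANALYSIS

Below, $U_k$ refers to `Strata`, and C and c are absolute constants.

**Theorem 6.1 (Every error rate).** *For every H, q ∈ [0,1], k ∈ {2,3} and t ≥ 0,*
$$\mathbb E\,U_k(Ct)\le C\cdot\mathrm{OPT}_k(q,t)+2^{-t/n}\binom nk .$$
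*Consequently,* $\sum_{t\ge0}\mathbb E\,U_k(t)=O\big(\sum_{t\ge0}\mathrm{OPT}_k(q,t)\big)$.

The expectation is over Z. The right-hand sum allows a different competitor for each budget.

**Theorem 6.2 (No similarities).** *For every H, every list, every k and t, and every ε ∈ (0,1],*
$$U_k\big(C(t+n)/\varepsilon\big)\le\frac{1+\varepsilon}{1-\delta}\,\mathrm{OPT}_k(1,t).$$

**Theorem 6.3 (Complete recovery).** *Let*
$$W=\sum_v\sum_j(j-1)|v_j|,\qquad Q(H)=n+\sum_{\text{entities }e}|e|\log\frac n{|e|}+W.$$
*`Strata` recovers H from any list with O(Q(H)) queries. Any randomized strategy without similarities that recovers every hierarchy with probability at least 2/3 needs Ω(Q(H)) expected queries on a random relabeling of H.*

The theorems follow from the next three lemmas.

### 6.1 Query Complexity

Let β(x,y) be the smallest size of a band containing x and y. Let r be a relationship with lca v. Two of its records form a *top pair* if their lca is v. The *width* w(r) is the smallest of the following numbers:

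- **(a)** β(x,y), for a top pair x,y;
- **(b)** max(|Y|,|Y′|), for a top pair lying in children Y,Y′ of v;
- **(c)** |Y|, if r has value xy|z and Y is the child of v containing x and y.

Put κ(r) = g(v)w(r). The *price* of r is 1/κ(r). Define
$$\Psi(\theta)=\sum_r\min\big(1/\theta,\;1/\kappa(r)\big).$$

**Lemma 6.4.** *By the end of round θ, `Strata`ₖ has asked O(n+Ψ(θ)) queries, and $U_k\le\theta\Psi(\theta)$.*

For data errors, let $d_0=1024$ and define
$$I(\theta)=\sum_v\sum_{i<j}\min\Big(1,\frac{g(v)|v_i||v_j|}\theta\Big),\qquad J(\theta)=\sum_v\sum_{i<j,\ j>d_0}|v_j|\min\Big(1,\frac{g(v)|v_i|}\theta\Big).$$
The first sum measures the cost of verifying that siblings are distinct. The second measures the cost of finding which sibling a record belongs to.

The *share* of a record x is
$$\varphi_x(\theta)=\sum\min\Big(1,\frac{|Y'|}{|Y|},\frac{g(v)|Y'|}\theta\Big),$$
summed over the sibling pairs {Y,Y′} that occur in J and have x ∈ Y, where v is their parent. Each side of a pair contributes exactly that pair's term of J, so $\sum_x\varphi_x=2J$. The sets Y′ are disjoint, so $\varphi_x\le n$. Write $\varphi_Z=\sum_{x\in Z}\varphi_x$.

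**Lemma 6.5.** *Fix any Z and any valid list. If round θ is the ℓ-th round, then by its end `Strata`ₖ has asked $O(n\ell+I(\theta)+\varphi_Z(\theta))$ queries, and $U_k\le\theta\cdot O(n+I(\theta)+\varphi_Z(\theta))$.*

### 6.2 Hardness

**Lemma 6.6.** *For all θ > 0 and t ≥ 0:*

1. $\mathrm{OPT}_k(q,t)\ge(1-\delta-3t/n)\binom nk$;
2. $\mathrm{OPT}_k(1,t)\ge(1-\delta)\theta\Psi(\theta)-c\theta(t+n)$;
3. $\mathrm{OPT}_k(q,t)\ge\theta\big(I(\theta)+qJ(\theta)\big)/72-c\theta(t+n)$.

**The choice of measure matters.** No such theorems hold if only duplicate pairs are counted. Let n = 2m² and q = 1. Take a path of m types, and hang from each a type with m singleton entities. End the path in a type with m² singleton entities. Now merge two entities of the i-th hanging type.

A random record a lies in the bottom type with probability 1/2, and then queries {x,y,a} compare heights on the path. A competitor that knows i isolates the i-th type by linear-time selection, and finds the duplicate with O(n) queries in all. A strategy that does not know i faces Θ(m³) candidate pairs. Its answers are those of the unmerged hierarchy until a query contains the right pair. So for some i it needs $\Omega(n^{3/2})$ queries to succeed with constant probability.

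## 7 RELATED WORK

**Entity resolution.** Vesdapunt et al. [17] studied the ordering of equality queries. Firmani et al. [7] introduced progressive recall for flat ER with an oracle, and Mazumdar and Saha [13] bounded the cost of complete clustering with random similarities. The task, the two query forms and the data error model used here come from [8].

**Hierarchy construction.** Binary hierarchies need Θ(n log n) triplet queries [6, 12]. Brodal et al. [4] proved a deterministic worst-case bound of $\Theta(nd\log_dn)$ for degree d, and Bastide and Groenland [2] proved randomized lower bounds of this order for tree reconstruction. Gardiner et al. [9] raised the question of instance optimality for the different model of distance queries. For flat partitions, the upper bound O(Σ min(|Y|,|Y′|)) is due to Jayapaul et al. [11], and Devanny et al. [5] proved a matching adversary bound for classes of equal size. The entropy term in Theorem 6.3 is the multiset sorting bound of Munro and Spira [16]. These results concern complete recovery.

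**Instance optimality.** Comparison with strategies that know the input up to a random relabeling follows Afshani et al. [1]. Constant ratios are not automatic in such models. For element distinctness with a known pattern of duplicates, the best deterministic ratio is Θ(log log n) [10].

**Techniques.** `Split` and `Heavy` adapt [15] and [14], and `Peel` is related to majority cancellation [3]. Our lower bounds build on standard encoding arguments.

## 8 CONCLUSION

One deterministic strategy is progressively optimal, up to constant factors, on every hierarchy and at every data error rate. The constants have not been optimized, and the strategy has not been evaluated experimentally. Our results do not cover oracle errors, pairwise similarity noise of constant variance, or the weighted ancestor score of [8].

## A INFERENCE AND AUXILIARY METHODS

*Proof of Lemma 4.1.* By (K), all consistent hierarchies have the same skeleton, resolved entities, cells and scopes. If x and y share a cell and z is outside its scope, the value is xy|z in all of them.

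Suppose instead that no two records of the relationship share a cell. Then the lca of any two of them, x and y, contains a pivot, so it is the lowest common ancestor of up(x) and up(y). The nodes up(·) are skeleton nodes or lie on distinct skeleton edges, counting one edge above the skeleton's root. Their relative positions, and hence the value, are the same in all consistent hierarchies. ∎

*Proof of Lemma 4.2.* To insert x into a known H|S, ask its equality with one record of each entity. Also, for each type v of H|S and each child u of v, query {x,a,b} with a ∈ u and b ∈ v∖u. The answer is ab|x exactly when x ∉ lca(a,b). It is xa|b exactly when x is in the child of lca(a,b) containing a.

For every node u of H|S, we now know whether x lies in the smallest node of H whose intersection with S is u, and whether it lies in the largest such node. This determines H|(S ∪ {x}) with O(|S|) queries. Repeated insertion gives the first claim.

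For the second claim, let P′ be the new pivots and let a be an old pivot in the scope of X. Learn H|(P′ ∪ {a}), and insert each x ∈ X into it separately. We then obtain H|(P ∪ P′ ∪ {x}) from H|P as follows.

- For an edge cell A∖B, substitute the learned hierarchy for B, with a standing for B.
- For the type cell of v, give v the children of the learned root other than {a}.

A record y ∉ X keeps up(y), since a new pivot in a smaller node would have been in the cell of y. The skeleton changes only inside X or on the edge of X. So the other cells are unchanged and (K) holds. ∎

*Proof of Lemma 5.1.* We have $|X_i|\le m/2^i$, so the output has at most 16 records. The cost is $\sum_iO(|X_i|b_i)=O(m)$.

A node A is an interval in the order of each block. Hence step i changes the estimate $2^i|A\cap X_i|$ by at most $2^i$ per block, and by at most $m/b_i+2^i$ in total. Over all steps the change is less than m/8 + m/8. The estimate for a band therefore changes by less than m/2. If it started at m/2 or more, it stays positive. ∎

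*Proof of Lemma 5.2.* After the first pass, each comparison is caused by the disappearance of a run. So there are at most 2|X| comparisons.

Consider a step that starts with ρ runs in h distinct children, of which ν runs consist only of noisy records. Take two runs of one child that contain clean records and are consecutive among such runs. At least one run lies between them. By the list property, all runs between them are entirely noisy. These gaps are disjoint, so at most h+ν runs contain clean records, and ρ ≤ h+2ν.

The children with several runs therefore have at most 2(ρ−h) ≤ 4ν runs together. Call a record *exceptional* if it is deleted while its child has several runs. The step deletes at most 4ν exceptional records and at least ν noisy records. Thus there are at most 4|X ∩ Z| exceptional records overall.

Once a child has one run it never has more, so its other records all end in one group. Suppose a child Y has s exceptional records. If s < |Y|/2, that group is major, and otherwise |Y| ≤ 2s. In both cases the minor groups of Y contain at most 2s records. ∎

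*Proof of Lemma 5.3.* The initial case follows from $\theta_0>n^{k-1}$. Line 7 preserves (K), because each chosen child Y is known exactly. It turns Y into a resolved entity and an edge cell with scope Y. Item 2 then holds for all existing type cells, and item 3 holds for the inactive ones.

By induction, every edge cell X at line 8 has g(v)|X| < 2θ, including those just created. The inactive ones satisfy item 1. If X is split, the new cells are subsets of X and their scopes are no larger, which gives item 3. Each new edge cell, and each child in a new type cell, is a pivot-free band inside X. By Lemma 5.1 it has fewer than |X|/2 records, which gives items 1 and 2. ∎

## B QUERY COMPLEXITY

*Proof of Lemma 6.4.* We first show that after round θ, and initially for θ = θ₀, every relationship r belonging to a cell X has κ(r) < θ. Let x,y ∈ r ∩ X. Since lca(r) lies within the scope, by Lemma 5.3 it suffices to bound w(r) by |X| for an edge cell, and by the size of a child in X for a type cell.

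- Let X = A∖B be an edge cell. If X contains a top pair of r, use (a). Otherwise r has value xy|z with z ∈ B. The child of lca(r) containing x and y neither contains B nor is contained in B. So it lies in X, and we use (c).
- Let X be a type cell. If x and y lie in different children, use (b). If they lie in one child Y, use (a) when r ⊆ Y and (c) otherwise.

Lemma 4.1 now gives $U_k\le|\{r:\kappa(r)<\theta\}|\le\theta\Psi(\theta)$.

Consider a cell with m records and scope v that is active at the start of round θ′. Line 5 and `Heavy` cost O(m²/D). All other work on the cell costs O(m), including the splitting of edge cells created in line 7. Since m ≥ D, the total is O(g(v)m²/θ′).

If m = 1, the record becomes a pivot at constant cost, for a total of O(n). If m ≥ 2, then |v| ≥ 3 and Ω(g(v)m²) relationships belong to the cell. All of them have κ < 2θ′. So the remaining cost is at most a constant times
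$$\sum_{\theta'\ge\theta}\frac{|\{r:\kappa(r)<2\theta'\}|}{\theta'}\le4\Psi(\theta),$$
where θ′ ranges over powers of two. ∎

*Proof of Lemma 6.5.* Lines 4, 7 and 9 cost O(n) per round. Consider an active type cell X of v in round θ′ ≥ θ, with m records, h children and z noisy records. By Lemma 5.2 it has at most h+8z groups. So `Heavy` costs O((h+z)m/D), and line 5 makes at most 8zm/D comparisons involving a minor group.

Major groups of one child from different rounds overlap. So over the whole run, line 5 compares major groups of two given siblings Y,Y′ at most once. It does so only if g(v)|Y||Y′| ≥ θ. These comparisons total at most I(θ).

It remains to sum (h+z)m/D. Charge
$$\frac mD=\sum_{Y'\subseteq X}\frac{g(v)|Y'|}{\theta'}$$
to each child Y ⊆ X and to each noisy record of Y. By Lemma 5.3, every term is less than 2. At most $d_0$ terms have Y′ = Y or have {Y,Y′} absent from J. Such terms total O(n) per round.

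Any other pair lies in the cell only while θ′ > g(v)max(|Y|,|Y′|)/2. Its terms over the rounds θ′ ≥ θ therefore sum to at most
$$4\min\Big(1,\frac{|Y'|}{|Y|},\frac{g(v)|Y'|}\theta\Big).$$
These charges total at most 8I(θ) for children and $4\varphi_Z(\theta)$ for noisy records. This proves the query bound. It also shows that the sum of zm/D over the cells of round θ alone is $O(n+\varphi_Z(\theta))$.

We now bound $U_k$. By Lemma 5.3, a cell X not processed in lines 4–7 has at most g(v)|X|² < 2θ|X| relationships belonging to it.

Next take what remains of a processed type cell. A relationship belonging to it is inferred if its records in the cell are known to lie in distinct children, since any other record of it lies in a child with a pivot. The pairs not known to lie in distinct children are of three kinds:

- pairs in one child, of which there are at most mD;
- pairs with a record in a minor group, of which there are at most 8zm;
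- pairs in major groups of siblings Y,Y′ with |Y||Y′| < 4D.

Each pair lies in at most g(v) = θ/D relationships within v. Over all cells, the three kinds contribute at most θn, $\theta\cdot O(n+\varphi_Z(\theta))$ and 4θI(θ), respectively. ∎

## C HARDNESS

Fix a competitor with budget t. We index relationships by slots, and speak of a slot and the record in it interchangeably. Two records *meet* if they occur in a common query.

A *rival* for a relationship r is a hierarchy in which r has a different value. The rival is *tested* if some query asked on the true hierarchy has a different answer in the rival. Otherwise the competitor behaves identically on both. Applying reliability to the rival and averaging over the permutation gives, for each Z,
$$\Pr[r\text{ is announced correctly}]\le\delta+\Pr[\text{its rival is tested}].\tag{1}$$
When we move a record, we delete empty nodes and suppress types with one child.

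### C.1 Rivals

**Claim 1.**

- **(a)** *If x and y lie in different entities of a band X, then moving x to the entity of y is tested only if x meets another record of X.*
- **(b)** *If x ∈ Y and y ∈ Y′ for siblings Y,Y′, the same move is tested only if x meets another record of Y ∪ Y′.*
- **(c)** *If x lies in a child Y of v, then making x a new child of v is tested only if x meets another record of Y.*
- **(d)** *In the situation of (b), there is a hierarchy in which x and y share an entity, and which is tested only if a record of Y meets a record of Y′.*

*The hierarchies in (a), (b) and (d) are rivals for every relationship with top pair x,y. The one in (c) is a rival for every xy|z with y ∈ Y and z ∈ v∖Y.*

*Proof.* For (a), let X = A∖B and consider a query whose only record in X is x. An equality answer is negative before and after the move. For a triplet {x,a,b}, the answer is ab|x if a,b ∈ B, and xa|b if a ∈ B and b ∉ A. If a,b ∉ A, no lca changes. In (b) and (c), the lca of x with any record outside the stated set is unchanged.

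For (d), detach the subtree Y′ and put it in place of the entity of x. Add the records of that entity to the entity of y. This changes neither H|(V∖Y) nor H|(V∖Y′).

Once x and y share an entity, their equality value has changed. A triple {x,y,z} becomes xy|z, which it was not if x,y was a top pair. The exception is when z shares that entity, and then the triple changes from a non-fan to a fan. In (c), the triple xy|z becomes a fan. ∎

### C.2 Meeting a Nearby Record

**Claim 2.** *For each a and u ≥ 1, at most 4u records x have β(x,a) ≤ u.*

*Proof.* Consider the bands A∖B that contain a and have size at most u. Their nodes A are nested. Those with |A| ≤ 2u cover at most 2u records together.

The others have |B| > u. Take two of them, A∖B and A′∖B′, with A ⊆ A′. Since B does not fit in A′∖B′, the nodes B and B′ intersect and are nested. Also B′ intersects A and avoids a, so B′ ⊂ A. Thus these nodes B form a chain, and each lies in every one of the nodes A.

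Let $A_1\setminus B_1$ have the largest A, and let $A_2\setminus B_2$ have the smallest B. Then all these bands lie in $(A_1\setminus B_1)\cup(A_2\setminus B_2)$, which has at most 2u records. ∎

Let u(x) be the least β(x,a) over the records a that x meets, or n if there are none.

**Claim 3.** *If Z = V, then $\mathbb E\sum_x\log(n/u(x))=O(t+n)$.*

*Proof.* Fix the competitor's coins. Put h(x) = ⌊log(n/u(x))⌋. If x meets some record, let a(x) attain u(x). For a set S of records, call x *good* if x ∈ S and a(x) ∉ S. A uniformly random S makes such an x good with probability 1/4. So for some fixed S,
$$\mathbb E\sum_{x\text{ good}}h(x)\ge\tfrac14\,\mathbb E\sum_xh(x).$$

Encode the permutation as follows.

1. Write the answers, using 2t bits. They determine the queries.
2. For each position in each query, use two bits to say whether its record x is good with a(x) in this query, and if so which record a(x) is.
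3. Write the slot of each record that is not good, using ⌈log n⌉ bits.
4. For each good x, write h(x) in a prefix code with at most h(x)/2+2 bits. Then identify the slot of x among those within β-distance $n/2^{h(x)}$ of the known slot of a(x). By Claim 2 this takes at most log n − h(x) + 3 bits.

This prefix code has length at most $n\log n+8t+5n-\frac12\sum_{x\text{ good}}h(x)$. Its expected length is at least log n! ≥ n log n − 2n. The claim follows. ∎

### C.3 Meeting a Record of the Same Child

Fix a type v. Call a record *matched* if it meets another record of its own child of v.

**Claim 4.** *Let 𝒲 be a set of children of v. Choose M noisy slots in them, with at most s in each child, where 1 ≤ s ≤ M/8. Let f count, over all queries, the pairs of records of a query that lie in different children of 𝒲. Then the expected number of matched records in the chosen slots is at most (32s/M)·𝔼f.*

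*Proof.* Fix the coins and the records in all other slots. Call the remaining M records *hidden*, and simulate the competitor as follows.

Before each query, go through its pairs of records. If both records lie in children of 𝒲 and at least one is still hidden, perform a *trial*. The trial is a *hit* if they lie in the same child, and then their slots are revealed. Otherwise it is a *miss*, and nothing more is revealed.

After these trials, the lca of every pair in the query is known, so the query can be answered. Stop when the competitor stops, or as soon as fewer than M/2 records are hidden. Let h and f′ ≤ f be the numbers of hits and misses.

Consider the decision tree of this simulation. At a trial with M′ hidden records, give a hit branch weight 1/M′ if it reveals one slot, and 1/(M′(M′−1)) if it reveals two. The hit branches of a trial have total weight at most s/M′ ≤ p, where p = 2s/M ≤ 1/4. The probability of a leaf is at most the product of the weights on its path, because that product is the probability that the revealed records occupy the revealed slots.

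Now walk down the tree, taking each hit branch with twice its weight and the miss branch with probability 1−2p. These probabilities sum to at most 1 at each trial. Hence
$$\mathbb E\big[2^h(1-2p)^{f'}\big]\le1 .$$
By Jensen's inequality, $\mathbb Eh\le\log\frac1{1-2p}\cdot\mathbb Ef'\le4p\,\mathbb Ef$.

If the simulation runs to the end, every matched hidden record is revealed, so there are at most 2h of them. If it stops early, then M < 4h. In both cases the count is at most 4h. ∎

**Claim 5.** *Among the pairs (x,v) with x a slot of $v_j$ and $j>d_0$, one can declare some* eligible, *depending only on Z, so that:*

1. *if $q|v_j|\ge1$, then (x,v) is eligible with probability at least q/2, and surely if q = 1;*
2. *for every Z, the expected number of triples (x,v,i) such that (x,v) is eligible, i < j, and x meets another record of $v_i\cup v_j$ is O(t).*

*Proof.* Fix v and a power of two $d\ge d_0$ such that v has more than d children. Put $s=|v_d|$ and μ = qs. Skip d if μ < 1.

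The *window* consists of the children with indices in (d/2,2d]. Mark s slots in each of its first d/2 children, and all slots in its later children. Choose the noisy marked slots of every window child that has at most 8μ of them, and let M be the number chosen. For j ∈ (d,2d] and $x\in v_j$, declare (x,v) eligible if x is chosen and M ≥ dμ/16. If q = 1, this always holds.

Suppose $q|v_j|\ge1$, so that μ ≥ 1. Given that x is noisy, Markov's inequality shows that its child has at most 1+7μ ≤ 8μ noisy slots with probability at least 6/7.

Independently, each of the first d/2 children has a binomial number of noisy marked slots, with mean μ and median at least ⌊μ⌋ ≥ μ/2. This number lies in [μ/2,8μ] with probability at least 3/8. By Chebyshev's inequality, at least d/8 of these children are in that range with probability at least 1−32/d. In that case M ≥ dμ/16. This proves item 1.

For item 2, an ordered pair of meeting records determines at most one triple (x,v,i) in which x meets a record of $v_i$. So there are at most 6t such triples.

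In every other triple, x is matched. If a window has eligible pairs, then 8μ ≤ M/8. By Claim 4, its expected number of matched eligible records is at most 4096·𝔼f/d. Each accounts for fewer than 2d triples. A pair of records in a query is counted in f for at most one v and two windows, so the values f sum to at most 6t. ∎

### C.4 Proof of Lemma 6.6

**Part 1.** For every relationship r and every x ∈ r, some move of x alone gives a rival. Either put x directly under a new root, or move it to the entity of another record of r. This rival is tested only if x occurs in a query, and at most 3t records do. Average (1) over all r and x ∈ r.

**Part 2.** Give each relationship not contained in an entity the rival from Claim 1(a), (b) or (c), according to the term that attains its width. In case (b), move the record in the child of larger index. Regard relationships inside an entity as always tested. We claim that
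$$\mathbb E\sum_{r\text{ tested}}\frac1{\kappa(r)}=O(t+n).\tag{2}$$

The relationships inside an entity e have $\kappa=|e|^{k-1}$, so these contribute at most n in total. Put $L=\sum_x(1+\log(n/u(x)))$. By Claim 3, 𝔼L = O(t+n). Note also that a pair with lca v is a top pair of at most g(v) relationships.

*Case (a).* A test implies u(x) ≤ β(x,y). The contribution is therefore at most
$$\sum_x\ \sum_{y:\,\beta(x,y)\ge u(x)}\frac1{\beta(x,y)} .$$
By Claim 2, each range $[2^iu(x),2^{i+1}u(x))$ of values of β contributes at most 8 to the inner sum. The total is at most 8L.

*Case (c).* A test implies u(x) ≤ |Y|. For fixed x and Y, with parent v, there are at most |Y|(|v|−|Y|) relationships, each of price 1/(|v||Y|). They contribute at most 1−|Y|/|v| ≤ log(|v|/|Y|). The sum over the ancestors Y of x with |Y| ≥ u(x) telescopes, so the total is at most L.

*Case (b).* Let $x\in v_j$ and $y\in v_i$, with i < j. The relationships with a given (x,v,i) have total price at most 1. For $j>d_0$, Claim 5 bounds the expected contribution by O(t).

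For $j\le d_0$, a test means that x meets a record of $v_i$ or that $u(x)\le|v_j|$. The first event accounts for at most 6t triples. Since $|v_j|\le|v|/2$, the second holds for at most log(n/u(x)) ancestors v of x, and so contributes at most $d_0L$.

This proves (2). Now weight the probability of missing r by min(1,θ/κ(r)) and apply (1). The expected number of misses is at least
$$(1-\delta)\theta\Psi(\theta)-\theta\,\mathbb E\sum_{r\text{ tested}}\frac1{\kappa(r)},$$
which proves Part 2.

**Part 3.** Ignore types with only two records. They contribute at most n to I and nothing to J. A pair whose lca is any other type v is a top pair of at least g(v)/3 relationships, and a relationship has at most three top pairs.

Fix Z. Suppose each such pair x,y is given a weight λ(x,y) ∈ [0,1] and a rival from Claim 1(b) or (d), tested with probability p(x,y). By (1) and δ ≤ 1/2, the expected number of misses is at least
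$$\frac19\sum_{\{x,y\}}g(v)\,\lambda(x,y)\Big(\frac12-p(x,y)\Big).\tag{3}$$
We apply (3) twice, with $x\in v_j$, $y\in v_i$ and i < j.

First use the rivals (d) and $\lambda=\min\big(1,\theta/(g(v)|v_i||v_j|)\big)$. The values g(v)λ for one sibling pair sum to θ times its term of I, which is at most θ. At most 3t sibling pairs contain records that meet. Hence
$$9\,\mathrm{OPT}_k(q,t)\ge\theta\big(I(\theta)-n\big)/2-3\theta t .$$

Next use the rivals (b). Put $\lambda=\min\big(1,\theta/(g(v)|v_i|)\big)$ if (x,v) is eligible, and λ = 0 otherwise. For an eligible (x,v) and a fixed i, the values g(v)λ sum to $\theta\min(1,g(v)|v_i|/\theta)\le\theta$. By Claim 5(2), Σ g(v)λp = O(θt).

A term of qJ with $q|v_j|<1$ is at most the corresponding term of I. So Claim 5(1) gives $\mathbb E_Z\sum g(v)\lambda\ge\theta(qJ(\theta)-I(\theta))/2$. Hence
$$9\,\mathrm{OPT}_k(q,t)\ge\theta\big(qJ(\theta)-I(\theta)\big)/4-O(\theta t).$$
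Adding the two inequalities proves Part 3. ∎

## D PROGRESSIVE BEHAVIOR

Put Φ = I + qJ, and assume c ≥ 1. Both Ψ and Φ at most double when θ halves, and both are at most n at θ₀.

*Proof of Theorem 6.1.* If t ≤ n/12, Lemma 6.6(1) gives $\mathrm{OPT}_k(q,t)\ge\binom nk/4$, and the bound is immediate. Otherwise put T = t+n ≤ 13t and K = 144c. Let ℓ = ⌈aT/n⌉, for a constant a chosen below.

Let θ be the threshold of the first round that has Φ(θ) ≥ KT, or is the ℓ-th round, or has θ = 1. This choice does not depend on Z, and Φ(θ) ≤ 2KT.

The variable $\varphi_Z(\theta)/n$ is a sum of independent variables in [0,1], with mean 2qJ(θ)/n ≤ 4KT/n. By the Chernoff bound, such a sum exceeds R with probability at most $2^{-R}$ whenever R is at least six times its mean. So $\varphi_Z(\theta)\le24KT$, except with probability at most $2^{-T/n}$.

When this bound holds, Lemma 6.5 shows that round θ ends after O(aT) queries with $U_k\le c_1\theta T$, where $c_1$ does not depend on a. There are three cases.

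- If θ = 1, then $U_k=0$.
- If Φ(θ) ≥ KT, Lemma 6.6(3) gives $\mathrm{OPT}_k(q,t)\ge c\theta T$. So $U_k=O(\mathrm{OPT}_k(q,t))$.
- In the ℓ-th round, $\theta\le2n^{k-1}2^{-\ell}$. So $U_k\le2c_1n^k(T/n)2^{-aT/n}$. Since T/n ≥ 1, this is at most $2^{-T/n}\binom nk$ for a large enough constant a.

The last case and the failure event together contribute at most $2\cdot2^{-T/n}\binom nk=2^{-t/n}\binom nk$. This proves the first statement.

Since $U_k$ is non-increasing, summing over t gives
$$\sum_t\mathbb E\,U_k(t)=O\Big(\sum_t\mathrm{OPT}_k(q,t)+n\binom nk\Big).$$
The budgets t ≤ n/12 alone contribute $\Omega\big(n\binom nk\big)$ to $\sum_t\mathrm{OPT}_k(q,t)$, so the last term is absorbed. ∎

*Proof of Theorem 6.2.* Put T = 4c(t+n)/ε. If Ψ(1) < T, then by Lemma 6.4 the strategy finishes within O(T) queries. Otherwise take the first round with Ψ(θ) ≥ T. Then Ψ(θ) ≤ 2T, so this round ends after O(T) queries with $U_k\le\theta\Psi(\theta)$. By Lemma 6.6(2) and δ ≤ 1/2,
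$$\mathrm{OPT}_k(1,t)\ge\Big(1-\delta-\frac\varepsilon4\Big)\theta\Psi(\theta)\ge\frac{1-\delta}{1+\varepsilon}\,\theta\Psi(\theta).\qquad∎$$

*Proof of Theorem 6.3.* Take k = 2. By Lemmas 5.3 and 6.4, `Strata` recovers H with O(n+Ψ(1)) queries. We show that n+Ψ(1) = Θ(Q(H)).

Term (b) of the width gives Ψ(1) ≥ W. In the other direction, $\Psi(1)\le W+\sum_{\{x,y\}}1/\beta(x,y)$. Since β(x,y) is at least the size of the entity of x, Claim 2 gives Ψ(1) = O(Q(H)), as in case (a) above.

For the entropy term, let $d_v$ be the number of children of v. Then H has at least $n!/(\prod_e|e|!\prod_vd_v!)$ distinct relabelings. On a fixed list, `Strata` distinguishes them with O(n+Ψ(1)) queries, each having at most four answers. As $\sum_v\log d_v!\le W$, it follows that $\sum_e|e|\log(n/|e|)=O(n+\Psi(1))$.

Now take a strategy as in the theorem that asks t queries in expectation, and stop it after 6t queries. This gives a competitor for q = 1 and δ = 1/3 that announces every relationship correctly with probability at least 1/2. By (1), every rival is tested with probability at least 1/6, so (2) gives Ψ(1) = O(t+n). Lemma 6.6(1) gives t = Ω(n). Hence t = Ω(Q(H)). ∎
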